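# Minimal-Order Global Solutions to Abelian Group Tasks in Quadratic Neural Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many hidden nodes a 2-layer network with quadratic activation needs to reach zero $L_2$ loss on the operation of an Abelian group of size $d$. The CoGS framework (Tian, 2024) composes such global solutions from $2d$ nodes, while tensor rank gives a lower bound of at most $3d/2$. We determine the minimum exactly for every Abelian group of even size. For addition modulo an even $d$ it is $\lceil 7d/4\rceil-2$. For addition modulo an odd $d$, we show that $7d/4+O(1)$ nodes make the loss arbitrarily small, whereas zero loss requires $11d/6-O(1)$ nodes. The loss therefore has no minimizer over a range of about $d/12$ widths. We also prove that, for odd $d$, the $2d$ nodes of CoGS are optimal when each node reads a single frequency. The lower bounds come from a block decomposition that holds for all global solutions.

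## 1 Introduction

Small arithmetic tasks are among the few settings in which the computation inside a neural network can be written down completely. Modular addition is the standard example. Networks trained on it generalize late (Power et al., 2022), use Fourier features (Nanda et al., 2023), and admit closed-form weights when the activation is quadratic (Gromov, 2023).

Tian (2024) organized these closed forms into a framework called CoGS. The weights of all widths form a semi-ring, and partial solutions can be added and multiplied into global ones. Call the number of hidden nodes the *order*. For a group of odd size $d$, CoGS gives global solutions of orders $d^2$, $3(d-1)$ and $2d$, and its analysis indicates that weight decay favors low orders. Its conditions are only sufficient, so it does not say how low the order can be.

In this work we answer that question for groups of even size and narrow it for the rest. Squaring $a(g)+b(h)$ produces a useful product $2ab$ and an unwanted term $a^2+b^2$. We show that (1) the products in any global solution split into ***blocks***, and (2) the cheapest blocks always leave ***residuals*** that other nodes must cancel (Sec. 4). The residual of a block with the single frequency pair $\pm k$ lies at $\pm 2k$. The minimal order is thus governed by the doubling map of the group.

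This leads to two new constructions (Sec. 5). For even $d$, frequencies with the same double share a cancelling node, and a matching lower bound shows that the result is optimal (Sec. 6). For addition modulo an odd $d$, seven nodes handle two frequency pairs to any precision, but never exactly.

| Group | Rank bound | CoGS | This work |
|---|---|---|---|
| $\mathbb Z_d$, $d$ even | $3d/2-2$ | $2d$ | minimal order $\lceil 7d/4\rceil-2$ |
| $\mathbb Z_2^r$ | $d-1$ | $2d-2$ | minimal order $d$ |
| $\mathbb Z_d$, $d$ odd | $3(d-1)/2$ | $2d$ | zero loss needs $(11d-13)/6$; loss $\to0$ with $\lfloor 7(d-1)/4\rfloor+5$ |
| $\mathbb Z_{127}$ | 189 | 254 | zero loss needs 231; loss $\to 0$ with 225 |

*Table 1. Bounds on the order. For even $d$, the CoGS column uses its order-2 term for each real frequency and its mixed order-4/6 solution for the others.*

## 2 Related Works

**Fourier constructions.** Gromov (2023) gives weights for modular addition that become exact at large width. Morwani et al. (2023) characterize maximum-margin networks of width at least $4(d-1)$, which is a different objective. Marchetti et al. (2026) treat general finite groups and longer products. The smallest zero-loss construction we know of for our problem is the mixed order-4/6 solution of Tian (2024). Our exact construction starts from its order-4 component.

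**Width lower bounds.** Kunin et al. (2026) bound the width by the dimension of the span of the targets, which is $d-1$ here. Shutman et al. (2025) relate width to the rank of the group tensor. For Abelian groups the real rank is classical (Alder & Strassen, 1981), and it gives the rank bound in Table 1. That bound ignores the terms $a^2+b^2$, whose cost is our subject.

**Product tensors.** The size bound for a block (Theorem 2(b)) is a case of the splitting theorem of Lovitz & Petrov (2021, Theorem 6), and we reproduce their argument in our notation. It is closely related to Kneser's theorem for products of codes (Mirandola & Zémor, 2015).

**Approximate algorithms.** Saving multiplications in a limit goes back to Bini et al. (1979). Infima that are not attained are known for tensors (de Silva & Lim, 2008) and for networks (Lim et al., 2022). Our order-7 construction combines such a limit with evaluation and interpolation (Toom, 1963) and with factors that mix both inputs (Winograd, 1968).

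## 3 $L_2$ Loss as a Spanning Problem

**Notation.** Let $G$ be an Abelian group of size $d\ge2$, written additively. Its characters $\phi_k$ are indexed by *frequencies* $k\in\hat G\cong G$, with $\phi_k\phi_l=\phi_{k+l}$. Put
$$t_m=|\{k:mk=0\}|,\qquad [k]=\{k,-k\}.$$
A nonzero $k$ is *real* if $2k=0$. If $2k\ne0$, we call $[k]$ a *pair*. There are $t_2-1$ real frequencies and $(d-t_2)/2$ pairs.

On $G\times G$ define $x_k(g,h)=\phi_k(g)$ and $y_k(g,h)=\phi_k(h)$. Let $X$ and $Y$ be the complex spans of the $x_k$ and of the $y_k$ with $k\neq0$. The space of all functions on $G\times G$ is
$$\mathbb C\oplus X\oplus Y\oplus XY,\qquad XY\cong X\otimes Y .$$

**Problem Setup.** We use the network and loss of Tian (2024), averaged over all inputs:
$$\ell=\mathbb E_{g,h}\Big\|P_1^\perp\Big(\frac{\mathbf o(g,h)}{2d}-\mathbf e_{g+h}\Big)\Big\|^2,\qquad \mathbf o(g,h)=\sum_{j=1}^q\mathbf w_{cj}\,(\mathbf w_{aj}^\top\mathbf e_g+\mathbf w_{bj}^\top\mathbf e_h)^2 .$$
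Here $\mathbf e_g$ is one-hot and $P_1^\perp$ removes the mean. As in the CoGS weight space, the weights are arbitrary real vectors of mean zero. Corollary 4 removes this convention for even $d$.

Write $a_j=\mathbf w_{aj}^\top\mathbf e_g\in X$ and $b_j=\mathbf w_{bj}^\top\mathbf e_h\in Y$. We identify node $j$ with the function $f_j=(a_j+b_j)^2$. The square of any real element of $X\oplus Y$ can serve as a node. A node is *single-frequency* if $a_j+b_j\in\operatorname{span}(x_{\pm k},y_{\pm k})$ for some $k$. This places no restriction on its fan-out weight $\mathbf w_{cj}$.

**Lemma 1 (Span form of the loss).** *Let $W=\operatorname{span}_{\mathbb C}(f_1,\dots,f_q)$. With distances taken in $L^2$ of the uniform measure,*
$$\min_{\{\mathbf w_{cj}\}}\ell=\frac1d\sum_{k\ne0}\operatorname{dist}(x_ky_k,W)^2 .$$

A *global solution* is a network with $\ell=0$. Let $q^*(G)$ be the least order of a global solution.

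**Theorem 1 (Minimal order).**

*(a) If $d$ is even, then*
$$q^*(G)=\frac{3d-t_2}{2}+\frac{d-t_4}{2t_2}.$$
*In particular, $q^*(\mathbb Z_d)=\lceil 7d/4\rceil-2$.*

*(b) If $d$ is odd, then*
$$\frac{11(d-1)}6-\frac{t_5-1}{12}\le q^*(G)\le 2d .$$
*Among networks of single-frequency nodes, the least order is exactly $2d$.*

*(c) If $G=\mathbb Z_d$ with $d$ odd, then $\inf\ell=0$ at order $\lfloor 7(d-1)/4\rfloor+5$.*

The upper bound $2d$ in (b) is due to Tian (2024). Part (a) includes multiplication of nonzero residues modulo any odd prime, since that group is cyclic of even size.

## 4 Algebraic Structure of Global Solutions

Fix any global solution. Choose a set $J_0$ of nodes whose products $a_jb_j$ form a basis for the span of all the products. By Lemma 1, $x_ky_k\in W$. Projecting onto $XY$ gives unique coefficients $C_{kj}$ with
$$x_ky_k=\sum_{j\in J_0}C_{kj}\,a_jb_j\qquad(k\ne0).\tag{1}$$

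**Definition 1 (Blocks).** Join frequency $k\neq0$ to node $j\in J_0$ when $C_{kj}\ne0$. A *block* $(S,J)$ is a connected component of this bipartite graph, with nonempty frequency set $S$ and node set $J$. It is *tight* if $|J|=2|S|-1$.

**Definition 2 (Residuals).** Let $N=W\cap(\mathbb C\oplus X\oplus Y)$. The *residual* of frequency $k$ is
$$\rho_k=\sum_{j\in J_0}C_{kj}f_j-2x_ky_k=\sum_{j\in J_0}C_{kj}(a_j^2+b_j^2).$$

**Theorem 2 (Block decomposition).** *Every global solution has the following properties.*

*(a) All residuals lie in $N$, and $q\ge|J_0|+\dim N$.*

*(b) Every block satisfies $S=-S$ and $|J|\ge2|S|-1$.*

*(c) In a tight block, $a_j$ and $b_j$ contain only frequencies from $S$, for all $j\in J$.*

So a tight block uses one node fewer than four per pair, while each dimension spanned by the residuals costs one node. In a tight block write
$$a_j=\sum_{s\in S}A_s(j)\,x_s,\qquad b_j=\sum_{s\in S}B_s(j)\,y_s,\qquad A_s,B_s\in\mathbb C^J .$$
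We multiply vectors entrywise and view $C$ as a map $\mathbb C^J\to\mathbb C^S$. The monomials $x_k^2$ and $y_k^2$ enter the residuals $(\rho_s)_{s\in S}$ with coefficient vectors $C(A_k^2)$ and $C(B_k^2)$. Small tight blocks cannot avoid these monomials.

**Lemma 2 (Squares survive).** *Suppose that the frequency set $S$ of a tight block consists of one pair or of two pairs. Then for every $k\in S$, at least one of $C(A_k^2)$ and $C(B_k^2)$ is nonzero.*

## 5 Composing Low-Order Solutions

**Sharing the fourth node.** For a pair $[k]$, split $u=e^{\mathrm i\pi/8}x_k=u_1+\mathrm iu_2$ and $v=e^{\mathrm i\pi/8}y_k=v_1+\mathrm iv_2$ into real and imaginary parts. Define
$$f_1^{(k)}=(u_1+v_1)^2,\qquad f_3^{(k)}=\tfrac12(u_1+u_2+v_1+v_2)^2,$$
$$f_2^{(k)}=(u_2-v_2)^2,\qquad f_4^{(k)}=\tfrac12(u_1-u_2-v_1+v_2)^2 .$$
Up to a phase, this is an order-4 solution of CoGS. We observe that its span contains a function that depends only on $2k$.

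**Lemma 3 (Order-4 identities).** *Let $\psi_s=\sqrt2\,\operatorname{Im}(x_s+y_s)$. Then*
$$f_1^{(k)}+f_2^{(k)}=2+2\operatorname{Re}(uv),\qquad f_3^{(k)}+f_4^{(k)}=2+2\operatorname{Im}(uv),$$
$$f_3^{(k)}-f_4^{(k)}-f_1^{(k)}+f_2^{(k)}=\psi_{2k}.$$

The fourth node is therefore redundant once $\psi_{2k}$ is available. Call a pair $[s]$ *doubled* if $s\in2\hat G$, and say that $[k]$ lies *above* $[s]$ if $[2k]=[s]$. Exactly $t_2$ pairs lie above each doubled pair. Put
$$R=(t_2-1)+\frac{3(d-t_2)}2,\qquad D=\frac{d-t_4}{2t_2}.$$
Here $R$ is the rank bound and $D$ is the number of doubled pairs. The formula in Theorem 1(a) equals $R+D+1$.

**Corollary 1 (Mixed order-3/4 global solutions).** *There is a global solution with single-frequency nodes of order $R+D+1$ if $d$ is even, and of order $R+D+2=2d$ if $d$ is odd.*

**Moving the unwanted terms.** For odd $d$, doubling is injective and no fourth node can be shared. In $\mathbb Z_d$ we can instead move all unwanted terms to frequency $1$. With $L=y_{-k}+x_{k+1}$,
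$$L\,x_{-k}=x_{-k}y_{-k}+x_1,\qquad L\,y_{k+1}=x_{k+1}y_{k+1}+y_1 .\tag{2}$$
The terms $x_1$ and $y_1$ are the same for every $k$, so a constant number of nodes cancels them all. The common factor $L$ then saves one node.

**Lemma 4 (Order-7 approximate solutions).** *For any $L,U_1,U_2\in X\oplus Y$ and $\eta>0$, there are seven nodes whose complex span is within distance $\eta$ of both $LU_1$ and $LU_2$.*

**Corollary 2 (Vanishing loss).** *For $G=\mathbb Z_d$ with $d$ odd, $\inf \ell=0$ at order $\lfloor7(d-1)/4\rfloor+5$.*

## 6 Lower Bounds on the Order

A pair either forms its own three-node block and leaves a residual, or costs at least half a node more than three. For even $d$, at least two pairs lie above each doubled pair. Either way, each doubled pair costs a full extra node.

**Theorem 3 (Even groups).** *If $d$ is even, every global solution has order at least $R+D+1$.*

The equality case shows that the width constraint alone can force Fourier features.

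**Corollary 3 (Fourier features at minimal order).** *If $t_2\ge4$, then in any global solution of order $q^*(G)$, every node with $a_j\ne0$ and $b_j\ne0$ is single-frequency.*

Fan-in weights with nonzero mean act as hidden biases. They change the answer very little.

**Corollary 4 (Biases).** *Let $d$ be even and allow arbitrary weights in $\mathbb R^d$. The least order of a global solution lies between $q^*(G)-\lfloor (t_3+1)/4\rfloor$ and $q^*(G)$. It is thus unchanged if $3\nmid d$, and drops by at most one if $G$ is cyclic.*

For odd $d$, the residuals of one-pair blocks are independent. Lemma 2 also limits how much two-pair blocks can share theirs.

**Theorem 4 (Odd groups).** *If $d$ is odd, every global solution has order at least $\frac{11}6(d-1)-\frac1{12}(t_5-1)$. If all its nodes are single-frequency, its order is at least $2d$.*

Corollaries 1 and 2 and Theorems 3 and 4 together prove Theorem 1. Cyclic groups have $t_5\le5$, so parts (b) and (c) give the following.

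**Corollary 5 (No minimizer).** *Let $G=\mathbb Z_d$ with $d$ odd, and let*
$$\lfloor7(d-1)/4\rfloor+5\le q<(11d-13)/6 .$$
*At order $q$ the loss has infimum zero and does not attain it. By continuity, the weight norm tends to infinity along any sequence with $\ell\to0$.*

This range is nonempty for every odd $d\ge67$.

## 7 Conclusion and future work

We determined the minimal order of a global solution for all Abelian groups of even size. For every cyclic group, $7d/4+O(1)$ nodes drive the loss to zero. For large $d$, zero is attained at that order exactly when $d$ is even.

**The exact value for odd groups.** We have not closed the gap between $11d/6$ and $2d$. Raising the lower bound calls for control of the residuals of tight blocks with three or more pairs. Our lower bounds for odd $d$ also assume the zero-mean weight space.

**Approximate solutions.** We do not know whether the constant $7/4$ in Theorem 1(c) is optimal, because the block decomposition requires exact equality.

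**Training dynamics.** Our results concern which solutions exist. Whether gradient descent finds the order-3/4 solutions at minimal width is open.

## References

- A. Alder and V. Strassen. On the algorithmic complexity of associative algebras. *Theoret. Comput. Sci.*, 1981.
- D. Bini, M. Capovani, F. Romani and G. Lotti. $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication. *Inform. Process. Lett.*, 1979.
- V. de Silva and L.-H. Lim. Tensor rank and the ill-posedness of the best low-rank approximation problem. *SIAM J. Matrix Anal. Appl.*, 2008.
- A. Gromov. Grokking modular arithmetic. arXiv:2301.02679, 2023.
- D. Kunin, C. J. Kymn, F. Acosta, G. L. Marchetti and N. Miolane. A group-theoretic perspective on neural path integration. arXiv:2612.09372, 2026.
- L.-H. Lim, M. Michałek and Y. Qi. Best $k$-layer neural network approximations. *Constr. Approx.*, 2022.
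- B. Lovitz and F. Petrov. A generalization of Kruskal's theorem on tensor decomposition. arXiv:2103.15633, 2021.
- G. L. Marchetti, D. Kunin, A. Myers, F. Acosta and N. Miolane. Sequential group composition: a window into the mechanics of deep learning. arXiv:2602.03655, 2026.
- D. Mirandola and G. Zémor. Critical pairs for the product Singleton bound. *IEEE Trans. Inform. Theory*, 2015.
- D. Morwani, B. L. Edelman, C.-A. Oncescu, R. Zhao and S. Kakade. Feature emergence via margin maximization: case studies in algebraic tasks. arXiv:2311.07568, 2023.
- N. Nanda, L. Chan, T. Lieberum, J. Smith and J. Steinhardt. Progress measures for grokking via mechanistic interpretability. *ICLR*, 2023.
- A. Power, Y. Burda, H. Edwards, I. Babuschkin and V. Misra. Grokking: generalization beyond overfitting on small algorithmic datasets. arXiv:2201.02177, 2022.
- M. Shutman, O. Louidor and R. Tessler. Learning words in groups: fusion algebras, tensor ranks and grokking. arXiv:2509.06931, 2025.
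- Y. Tian. Composing global solutions to reasoning tasks via algebraic objects in neural nets. arXiv:2410.01779, 2024.
- A. L. Toom. The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Math. Dokl.*, 1963.
- S. Winograd. A new algorithm for inner product. *IEEE Trans. Comput.*, 1968.

## A Span Form of the Loss (Proof)

**Proof of Lemma 1.** For $\mathbf v\in\mathbb R^G$, Parseval's identity gives
$$\|P_1^\perp\mathbf v\|^2=\frac1d\sum_{k\ne0}\Big|\sum_{g'}\mathbf v(g')\phi_k(g')\Big|^2 .$$
Hence
$$\ell=\frac1d\sum_{k\ne0}\mathbb E\Big|\sum_jc_{kj}f_j-x_ky_k\Big|^2,\qquad c_{kj}=\frac1{2d}\sum_{g'}\mathbf w_{cj}(g')\phi_k(g').$$
The only constraint on these coefficients is $c_{-k,j}=\overline{c_{kj}}$. The $f_j$ are real and $x_{-k}y_{-k}=\overline{x_ky_k}$, so the least-squares coefficients can be chosen to satisfy it. ∎

## B Structure of Global Solutions (Proof)

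**Proof of Theorem 2.** (a) The first formula for $\rho_k$ puts it in $W$, and the second puts it in $\mathbb C\oplus X\oplus Y$. The projection $W\to XY$ sends $f_j$ to $2a_jb_j$. It has rank $|J_0|$ and kernel $N$, so $q\ge\dim W=|J_0|+\dim N$.

(b) Uniqueness in (1) gives $C_{-k,j}=\overline{C_{kj}}$. Thus $k$ and $-k$ have the same nonempty set of neighbors, and $S=-S$.

For $I\subseteq J$, let $X_I=\operatorname{span}(a_j:j\in I)$ and $Y_I=\operatorname{span}(b_j:j\in I)$. The inequality
$$|I|\ge\dim X_I+\dim Y_I-1\tag{3}$$
holds for a single node. Suppose it holds for a nonempty $I\ne J$. We show that it holds for a larger set.

By connectivity, some $k\in S$ has a neighbor in $I$ and a nonempty set $I'$ of neighbors outside $I$. Then
$$M:=x_ky_k-\sum_{j\in I'}C_{kj}a_jb_j=\sum_{j\in I}C_{kj}a_jb_j$$
is nonzero, because the products are independent. Let $X'=X_{I'}+\mathbb Cx_k$ and $Y'=Y_{I'}+\mathbb Cy_k$. Modulo $X_I$, the first expression for $M$ is a vanishing sum of $|I'|+1$ product tensors. Sylvester's rank inequality gives
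$$\dim\big((X_I+X')/X_I\big)+\dim Y'\le|I'|+1 .$$
The nonzero tensor $M$ lies in both $X\otimes Y_I$ and $X\otimes Y'$, so $Y_I\cap Y'\ne0$. Therefore $\dim((Y_I+Y')/Y_I)\le\dim Y'-1$. Adding $I'$ to $I$ thus raises the right side of (3) by at most $|I'|$. By iteration, (3) holds for $J$.

By (1), $x_k\in X_J$ and $y_k\in Y_J$ for all $k\in S$. Hence $|J|\ge2|S|-1$.

(c) Equality forces $\dim X_J=\dim Y_J=|S|$. These spaces are then spanned by the $x_k$ and by the $y_k$ with $k\in S$. ∎

**Proof of Lemma 2.** Since the weights are real, $A_{-s}=\bar A_s$ and $B_{-s}=\bar B_s$. Comparing coefficients in (1) gives
$$C(A_sB_{s'})=\begin{cases}\mathbf e_s&s=s',\\0&s\ne s'.\end{cases}\tag{4}$$
So the $A_s$ are independent, the $B_s$ are independent, and $K=\ker C$ has dimension $|S|-1$. Also, $K$ is closed under conjugation. Write $A=A_k$ and $B=B_k$. By (4), $A\bar B\in K$, and $AB$ and $\overline{AB}$ are independent modulo $K$.

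*Step 1: $A^2$ and $A\bar B$ are independent.* Otherwise $\bar B=\sigma A$ on the support of $A$, for some scalar $\sigma$. Then $AB$ and $\overline{AB}$ are both multiples of $|A|^2$, a contradiction.

If $S$ is one pair, then $\dim K=1$. Step 1 gives $A^2\notin K$, and we are done. From now on let $S=[k]\cup[l]$, so that $|J|=7$ and $\dim K=3$.

*Step 2: no coordinate vanishes on all of $K$.* If coordinate $j$ did, it would be a linear combination of the rows of $C$. By (1), $a_jb_j=\sum_{s\in S}\mu_sx_sy_s$ for some scalars $\mu_s$. The left side has rank one, so exactly one $\mu_s$ is nonzero. But $\mu_sx_sy_s$ is not real-valued when $2s\ne0$.

*Step 3: if $A^2\in K$, then $A$ has no zero entry.* Suppose that the support $T$ of $A$ is a proper subset of $J$. By Step 2, the vectors of $K$ supported in $T$ form a space of dimension at most two. By Step 1, this space is spanned by $A^2$ and $A\bar B$.

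Let $v$ be $\operatorname{Re}B_l$ or $\operatorname{Im}B_l$. By (4), $Av\in K$, so $v=\mu A+\nu\bar B$ on $T$ for some scalars $\mu,\nu$. As $v$ is real, also $v=\bar\mu\bar A+\bar\nu B$ on $T$. Hence
$$Av=\bar\mu|A|^2+\bar\nu AB\in K .\tag{5}$$
Multiply by $\mu$ and subtract the conjugate. This gives $\mu\bar\nu AB-\bar\mu\nu\overline{AB}\in K$, so $\mu\bar\nu=0$. If $\mu=0$, then (5) gives $\nu=0$. If $\nu=0$, then $\mu A=\bar\mu\bar A$, and independence of $A$ and $\bar A$ gives $\mu=0$. In both cases $v$ vanishes on $T$. Therefore $B_l$ vanishes on $T$.

Now consider the vectors
$$A^2,\quad A\bar B,\quad AB,\quad \overline{AB}\qquad\text{and}\qquad A_l\bar B_l,\quad A_lB_l,\quad \overline{A_lB_l}.$$
The first four are supported in $T$ and the last three in $J\setminus T$. Each group is independent, by (4), Step 1 and $|A_l\bar B_l|=|A_lB_l|\ne0$. Since $|J|=7$, the groups span $\mathbb C^T$ and $\mathbb C^{J\setminus T}$ respectively.

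The map $C$ sends the first group into $\operatorname{span}(\mathbf e_{\pm k})$ and the second into $\operatorname{span}(\mathbf e_{\pm l})$. So nodes in $T$ are joined only to $\pm k$, and the other nodes only to $\pm l$. This contradicts connectivity.

*Step 4.* Suppose $A^2,B^2\in K$. By Step 3, the three vectors $AB_s$ with $s\ne k$ are independent, so they span $K$. Dividing $A^2$ by $A$ gives $A\in\operatorname{span}(B_s:s\ne k)$. Exchanging the roles of $a$ and $b$ gives $B\in\operatorname{span}(A_s:s\ne k)$. By (4), the $k$-th entry of $C(AB)$ is then zero. This contradicts $C(AB)=\mathbf e_k$. ∎

## C Solution Construction (Proof)

### C.1 Exact solutions

**Proof of Lemma 3.** Drop the superscripts. Using $u_1^2+u_2^2=v_1^2+v_2^2=1$,
$$f_1+f_2=2+2(u_1v_1-u_2v_2),\qquad f_1-f_2=\operatorname{Re}(u^2+v^2)+2(u_1v_1+u_2v_2),$$
$$f_3+f_4=2+2(u_1v_2+u_2v_1),\qquad f_3-f_4=\operatorname{Im}(u^2+v^2)+2(u_1v_1+u_2v_2).$$
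The two sums are the first two identities. For the third, subtract the two differences and apply $\operatorname{Im}w-\operatorname{Re}w=\sqrt2\operatorname{Im}(e^{-\mathrm i\pi/4}w)$ to $w=u^2+v^2=e^{\mathrm i\pi/4}(x_{2k}+y_{2k})$. ∎

**Proof of Corollary 1.** Take the following nodes.

1. For each real frequency $k$, take $(x_k+y_k)^2=2+2x_ky_k$.
2. For each pair, fix a representative $k$ and take $f_1^{(k)},f_2^{(k)},f_3^{(k)}$.
3. For each doubled pair, take $f_4^{(k)}$ for one pair $[k]$ above it.
4. If $d$ is even, take $x_k^2=1$ for one real $k$. If $d$ is odd, take $(\operatorname{Re}x_k)^2$ and $(\operatorname{Im}x_k)^2$ for one $k\ne0$.

The number of nodes is as stated, and $1\in W$. Note that $\psi_{-s}=-\psi_s$, so $\psi_s=0$ when $2s=0$. By item 3 and Lemma 3, $W$ therefore contains $\psi_{2k}$ for every pair $[k]$.

By Lemma 3 again, $W$ contains all four nodes of every pair. It thus contains $uv=e^{\mathrm i\pi/4}x_ky_k$ and its conjugate. Item 1 covers the real frequencies, and Lemma 1 gives $\ell=0$. ∎

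### C.2 Approximate solutions

**Proof of Lemma 4.** Fix $\delta,\varepsilon>0$, and put $\theta_1=\mathrm i$ and $\theta_2=(1+\delta)\mathrm i$. For a variable $\zeta$, define
$$\Lambda(\zeta)=\operatorname{Re}L+\zeta\operatorname{Im}L .$$
Let $U(\zeta)$ be the polynomial of degree at most three with $U(\theta_m)=U_m$ and $U(\bar\theta_m)=\bar U_m$ for $m=1,2$. By uniqueness of interpolation, its coefficients are real elements of $X\oplus Y$. For $j=1,\dots,5$, put $\zeta_j=j+1$ and
$$\Pi(\zeta)=\prod_{j=1}^5(\zeta-\zeta_j),\qquad H(\zeta)=(\zeta^2+1)\big(\zeta^2+(1+\delta)^2\big),\qquad\lambda_j=\frac{H(\zeta_j)}{\zeta_j^2-1}>0 .$$
The seven nodes are
$$f_j=\big(\lambda_j\Lambda(\zeta_j)+\varepsilon U(\zeta_j)\big)^2\quad(1\le j\le5),\qquad\Lambda(1)^2,\qquad\Lambda(-1)^2 .$$

Fix $\theta\in\{\theta_1,\theta_2\}$ and let $c_j=\Pi(\theta)/\big((\theta-\zeta_j)\Pi'(\zeta_j)\big)$ be the Lagrange coefficients. Since $\Lambda U$ has degree at most four,
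$$\sum_{j=1}^5\frac{c_j}{2\varepsilon\lambda_j}f_j=\frac1{2\varepsilon}\sum_{j=1}^5c_j\lambda_j\Lambda(\zeta_j)^2+\Lambda(\theta)U(\theta)+\frac\varepsilon2\sum_{j=1}^5\frac{c_j}{\lambda_j}U(\zeta_j)^2 .\tag{6}$$

To handle the first sum on the right, consider
$$F(\zeta)=\frac{H(\zeta)}{\zeta-\theta}\cdot\frac{\Lambda(\zeta)^2}{(\zeta^2-1)\Pi(\zeta)} .$$
Because $H(\theta)=0$, its only possible poles are $\pm1$ and the $\zeta_j$. It is $O(\zeta^{-2})$ at infinity, so its residues sum to zero. The residue at $\zeta_j$ is $-c_j\lambda_j\Lambda(\zeta_j)^2/\Pi(\theta)$. The residues at $\pm1$ are scalar multiples of $\Lambda(\pm1)^2$. Hence the first sum on the right of (6) lies in the span of the last two nodes.

For fixed $\delta$, the span of the seven nodes is therefore within $O(\varepsilon)$ of both
$$\Lambda(\theta_1)U(\theta_1)=LU_1\qquad\text{and}\qquad\Lambda(\theta_2)U(\theta_2)=LU_2+\mathrm i\delta(\operatorname{Im}L)U_2 .$$
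Choose $\delta$ small, and then $\varepsilon$ small. ∎

**Proof of Corollary 2.** Let $n=(d-1)/2$, so that $2n=-1$ in $\mathbb Z_d$. Write $x_n=\alpha+\mathrm i\beta$ and $y_n=\alpha'+\mathrm i\beta'$. The five nodes
$$\alpha^2,\quad\beta^2,\quad(\alpha+\beta)^2,\quad\alpha'^2,\quad(\alpha'+\beta')^2$$
span $1$, $x_{\pm1}$ and $y_{\pm1}$.

For each odd $k$ with $1\le k<n$, add the seven nodes of Lemma 4 with $L=y_{-k}+x_{k+1}$, $U_1=x_{-k}$ and $U_2=y_{k+1}$. By (2) and conjugation, $x_sy_s$ is within $\eta$ of $W$ for all $s\in[k]\cup[k+1]$.

If $n$ is odd, the pair $[n]$ remains. Add $f_1^{(n)},f_2^{(n)},f_3^{(n)}$. Since $1$ and $\psi_{2n}=\psi_{-1}$ lie in $W$, Lemma 3 shows that $x_ny_n$ and its conjugate do too.

The order is $\lfloor7n/2\rfloor+5$ in both cases, and Lemma 1 gives $\ell\le\eta^2$. ∎

## D Lower Bounds (Proof)

We say that a function *involves* a pair $[s]$ if it has a nonzero Fourier coefficient at one of $x_{\pm s},y_{\pm s}$.

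### D.1 Even groups

**Proof of Theorem 3.** For a block with $r$ real frequencies and $p$ pairs, define its *excess* as $e=|J|-r-3p$. Theorem 2(b) gives $e\ge r+p-1\ge0$. If $E$ is the total excess, then
$$|J_0|\ge R+E,\qquad q\ge R+E+\dim N .\tag{7}$$

A block with $e=0$ is tight and has just one real frequency or one pair. Call that frequency or pair *elementary*. Every other block has $e\ge\max(1,r+p-1)\ge(r+p)/2$. So each non-elementary real frequency or pair contributes at least $1/2$ to $E$.

Let $D_0$ count the doubled pairs with an elementary pair above them. Let $r_+$ count the non-elementary real frequencies. Then
$$E\ge\frac{t_2}2(D-D_0)+\frac{r_+}2 .\tag{8}$$

Let $[k]$ be an elementary pair above a doubled pair, so that $4k\ne0$. By Theorem 2(c), its residuals lie in $\operatorname{span}(1,x_{\pm2k},y_{\pm2k})$. By Lemma 2, one of them involves $[2k]$. This gives $D_0$ residuals that are independent modulo constants.

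If $k$ is an elementary real frequency, its one node has $a_j=\alpha x_k$ and $b_j=\beta y_k$ with $\alpha,\beta$ real and nonzero. Then $\rho_k=(\alpha^2+\beta^2)/(\alpha\beta)$ is a nonzero constant. Writing $\mathbb I$ for the indicator, we obtain
$$\dim N\ge D_0+\mathbb I(r_+<t_2-1).\tag{9}$$

Combining (7)–(9),
$$q\ge R+D+\Big(\frac{t_2}2-1\Big)(D-D_0)+\frac{r_+}2+\mathbb I(r_+<t_2-1).\tag{10}$$
Since $t_2\ge2$, the term containing $D-D_0$ is nonnegative, and the last two terms sum to at least $1/2$. As $q$ is an integer, $q\ge R+D+1$. ∎

**Proof of Corollary 3.** Let $q=R+D+1$ and $t_2\ge4$. In (10), $r_+=t_2-1$ would contribute at least $3/2$. So the indicator equals one, which forces $r_+=0$ and $D_0=D$.

Then $\dim N\ge D+1$, and Theorem 2(a) gives $|J_0|\le R$. By (7), $E=0$ and every node of $J_0$ lies in a block. By Theorem 2(c), these nodes are single-frequency. Any node with $a_jb_j\ne0$ belongs to some choice of $J_0$. ∎

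**Proof of Corollary 4.** Only the lower bound needs proof. The nodes are now $f_j=(a_j+b_j+\gamma_j)^2$ with $a_j\in X$, $b_j\in Y$ and $\gamma_j\in\mathbb R$. Their projections onto $XY$ are unchanged. Define $\rho_k$ by the first formula in Definition 2. Lemmas 1 and 2, Theorem 2, (7) and (8) then hold with the same proofs. It remains to replace (9).

For each of the $D_0$ doubled pairs $[s]$, choose an elementary pair $[k]$ above it, with $k$ of even order if possible. Draw an arrow $[s]\to[k]$. The residuals of $[k]$ involve no pairs other than $[s]$ and $[k]$. If $[s]\neq[k]$, one of them involves $[s]$, and we assign it to $[s]$.

The arrows form some number $c$ of disjoint cycles, counting loops. Discard one $[s]$ from each cycle. The components on pairs of the remaining $D_0-c$ residuals form a triangular system, so they are independent. The residual of an elementary real frequency still has nonzero mean and involves no pair. Thus (9) loses at most $c$.

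Every frequency $k$ on a cycle of length $m$ satisfies $2^mk=\pm k$, so it has odd order. At most one pair of odd order lies above a given $[s]$. By our choice of arrows, if $[s]$ is on a cycle then the other $t_2-1\ge1$ pairs above it are non-elementary. They were not counted in (8), so a cycle of length $m$ adds at least $m/2$ to that bound.

Only loops therefore cause a net loss, of at most $1/2$ each. A loop has $3k=0$, so there are at most $(t_3-1)/2$ loops. Hence
$$q\ge R+D+\frac12-\frac{t_3-1}4=q^*(G)-\frac{t_3+1}4 .$$
Integrality gives the claim. ∎

### D.2 Odd groups

Here there are $n=(d-1)/2$ pairs and no real frequencies, and doubling permutes the pairs.

**Proof of Theorem 4, general nodes.** A block with $p$ pairs has $4p-1$ nodes if it is tight, and at least $4p$ otherwise. Call a tight block with $S=[k]\cup[l]$ *exceptional* if $[l]=[3k]$ and $[k]=[3l]$. In that case $9k=\pm k$, so $5k=5l=0$ because $d$ is odd. The number $n_{\rm e}$ of exceptional blocks is thus at most $(t_5-1)/4$.

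Let $n_1$, $n_2$ and $n_3$ count the other tight blocks with one, two, and at least three pairs. By Theorem 2,
$$q\ge4n-n_1-n_2-n_{\rm e}-n_3+\dim N .\tag{11}$$
We claim that $\dim N\ge n_1+n_2/2$.

For a block counted by $n_1$ or $n_2$, let $\Sigma$ be the set of pairs involved in its residuals. Say that the block *owns* the pairs $[2k]$ with $k\in S$. No pair has two owners. For a one-pair block, Lemma 2 gives $\Sigma=\{[2k]\}$.

For a two-pair block, Theorem 2(c) gives
$$\Sigma\subseteq\{[2k],[2l],[k+l],[k-l]\}.$$
If $[l]\ne[3k]$, the only way to write $2k$ as a sum of two elements of $S$ is $k+k$. No other monomial can then cancel $x_k^2$ or $y_k^2$, so $[2k]\in\Sigma$ by Lemma 2. The same holds with $k$ and $l$ exchanged. Up to this exchange, there are two cases.

- If $[l]\ne[3k]$ and $[k]\ne[3l]$, then $\Sigma$ contains both owned pairs and at most two others.
- If $[l]=[3k]$ and $[k]\ne[3l]$, then $\Sigma$ contains the owned pair $[2l]$. Since $\{[k+l],[k-l]\}=\{[2k],[4k]\}$, at most one of its elements is not owned by the block.

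In all cases $\Sigma$ is nonempty and the block owns at least half of it.

Order all pairs uniformly at random. Select a block if it owns the largest element of its set $\Sigma$, and take from it a residual involving that element. These residuals have distinct largest pairs, so they are independent. The expected number of selected blocks is at least $n_1+n_2/2$, which proves the claim.

Finally, $2n_2+2n_{\rm e}+3n_3\le n$. So (11) gives
$$q\ge4n-\frac{n_2}2-n_{\rm e}-n_3\ge4n-\frac n3-\frac{n_{\rm e}}3\ge\frac{11(d-1)}6-\frac{t_5-1}{12}.\qquad∎$$

**Proof of Theorem 4, single-frequency nodes.** Assign each node to its pair, and let $W_{[k]}$ be the span of the nodes assigned to $[k]$. This space lies in the span of the nine independent functions
$$1,\quad x_{\pm2k},\quad y_{\pm2k},\quad x_{\pm k}y_{\pm k}.\tag{12}$$
For different pairs, these lists share only the constant. Write $x_ky_k=\sum_{[l]}w_{[l]}$ with $w_{[l]}\in W_{[l]}$. Then $w_{[l]}$ is constant for $[l]\ne[k]$, so $x_ky_k\in W_{[k]}+\mathbb C$ for every $k$.

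Moreover, $x_ky_k\in W_{[k]}$ for at least one $k$. This is clear if all the constants $w_{[l]}$ vanish. Otherwise $1\in W_{[l]}$ for some $l$, and then $x_ly_l\in W_{[l]}$. We show that every pair needs four nodes and that this special pair needs six.

Fix $k$. Taking real and imaginary parts, there are real linear forms $c_j(z)$ and $\kappa(z)$ in $z\in\mathbb R^2$ such that, summing over the nodes of $[k]$,
$$\sum_jc_j(z)f_j=2z_1\operatorname{Re}(x_ky_k)+2z_2\operatorname{Im}(x_ky_k)+\kappa(z).$$
For the special pair we can take $\kappa=0$. Discard nodes with $c_j=0$, and let $q'$ nodes remain.

Each $f_j$ is the square of a linear form in $(\operatorname{Re}x_k,\operatorname{Im}x_k,\operatorname{Re}y_k,\operatorname{Im}y_k)$, with coefficient vector $m_j\in\mathbb R^4$. By independence of (12),
$$M(z):=\sum_jc_j(z)\,m_jm_j^\top=\begin{pmatrix}\alpha(z)I&Z\\Z&\beta(z)I\end{pmatrix},\qquad Z=\begin{pmatrix}z_1&z_2\\z_2&-z_1\end{pmatrix},$$
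where $\alpha,\beta$ are real linear forms with $\alpha+\beta=\kappa$. Choose a real $z\ne0$ with $\alpha(z)=0$. Then $M(z)$ is invertible, so the $m_j$ span $\mathbb R^4$ and $q'\ge4$.

Now suppose $\kappa=0$, and extend $M$ linearly to $z\in\mathbb C^2$. Then
$$M(z)^2=\big(\alpha(z)^2+z_1^2+z_2^2\big)I .$$
Choose a nonzero complex root $z$ of this quadratic form. Then $M(z)^2=0$, so $\operatorname{rank}M(z)\le2$. The form is positive definite on $\mathbb R^2$, so $z$ is not a multiple of a real vector. Hence $c_j(z)\ne0$ for every remaining $j$. Sylvester's inequality gives $\operatorname{rank}M(z)\ge4+4-q'$, and therefore $q'\ge6$.

Summing over pairs, $q\ge4(n-1)+6=2d$. ∎
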